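# When Double Sharpness Forces Double Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

Many debiased estimators are doubly robust only if a further nuisance, such as a conditional quantile, is correct. Dorn, Guo and Kallus call this *double sharpness*. Their estimator for the marginal sensitivity model is also *doubly valid*: when the quantile is wrong, it keeps two chances to err in a known direction. We determine when the first property forces the second, assuming no optimization or partial identification structure. We study smooth Neyman-orthogonal scores with no redundant nuisance in convex open models, with one indispensable scalar nuisance and two interchangeable finite-dimensional ones. If the latter two differ in dimension, double validity fails. If both have dimension $k$, it holds on an interval around the true value of the indispensable nuisance, unless the scores locally lie in an affine space of dimension $k(k+3)$. This threshold is exact for $k=1$, and the exception cannot occur for a quantile in a nonparametric model. Under further stated conditions, the guarantee becomes global, extends to multiple robustness and to several quantiles, and makes one-sided Wald bounds valid even if the indispensable nuisance estimate has no limit.

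## 1 Introduction

A doubly robust estimator survives the failure of either of two nuisance models. For many estimands, only a weaker guarantee is available: a third nuisance must also be right. We call this third nuisance the *anchor*. Standard theory says that a small error in the anchor has a second-order effect. It says nothing about the direction of that effect, or about whether the other two models still protect each other.

Dorn, Guo and Kallus (2021), henceforth DGK, found a case where much more is true. They estimate the sharp bounds in the marginal sensitivity model (MSM) of Tan (2006), with a conditional quantile as anchor. If the quantile is wrong, their estimator remains doubly robust for a surrogate target, and the surrogate is always conservative. Their proof uses the minimization formula for the conditional value at risk (CVaR). They suggest that the phenomenon may be tied to partial identification, and predict that it will recur.

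This paper shows that the phenomenon is forced by double sharpness itself. We work with smooth orthogonal scores that have finitely many nuisances per covariate value, none of them redundant (Condition 1). Our results are the following.

1. **Sharpness implies validity.** Suppose the anchor is scalar and the two interchangeable nuisances both have dimension $k$. Suppose also that the nuisances are nowhere determined by $k(k+3)$ expectations. Then the score is exactly doubly robust for a surrogate at every working anchor in an interval around the truth. The surrogate lies on one side of the target, and that side is the same for all distributions (Theorem 1).

2. **Both hypotheses are needed.** If the two dimensions differ, the bias takes both signs. For $k=1$, validity can fail when the scores lie in a four-dimensional space, so our threshold is exact (Theorem 1 and Proposition 2).

3. **The minimization formula is a conclusion.** Suppose further that one nuisance has its own estimating equation, as a propensity score does, and raise the threshold by one. Then validity holds for every working anchor, and the target is the minimum or maximum of its surrogates. With a quantile anchor in a smooth outcome model, the target must be of CVaR type (Theorem 2 and Corollary 1).

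4. **Multiple robustness and inference.** Under nondegeneracy and regularity conditions, arbitrary patterns of multiple robustness also survive a wrong anchor (Theorems 3 and 4). Under boundedness and a product rate, one-sided Wald bounds are valid with no convergence requirement on the anchor estimate (Theorem 5).

Earlier validity results start from a dual, variational or coarsening representation of the target. Examples include Dorn and Guo (2023), Jin, Ren and Zhou (2022), Kallus (2023), Baitairian et al. (2026), and the general optimal transport framework of Ji, Lei and Spector (2023). We prove a converse, in which the representation is derived.

Work on the structure of double robustness treats the case with no anchor (Robins and Rotnitzky, 2001; Rotnitzky, Smucler and Robins, 2021; Chernozhukov et al., 2022; Ying, 2024). The opposite case, with an anchor and nothing else, is essentially Osband's principle for scoring functions (Osband, 1985; Gneiting, 2011; Fissler and Ziegel, 2016). Proposition 1 and the last steps of Corollary 1 and Theorem 4 adapt that principle. The new point is that robustness at the *true* anchor propagates to *wrong* anchors. We prove it by prolonging an overdetermined system of differential equations, a classical technique (Ivey and Landsberg, 2003).

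Section 2 states the problem, and Section 3 introduces working values and richness. Sections 4 and 5 give the results for estimation and inference. Section 6 has examples, and Section 7 concludes. The proofs are in the appendix.

## 2 Assumptions and problem statement

We observe independent copies of $(X,V)$. The law $P_x$ of $V$ given $X=x$ belongs to a model $\mathcal P$, and the estimand is $\psi=\mathbb E[T(P_X)]$. The analyst fits a nuisance function $\hat\eta(x)$ and averages a score $\phi(V;\hat\eta(X))$.

The bias of this average is the mean of its biases at each $x$. Until Section 5 we therefore fix $x$, write $P$ for $P_x$, and write $P\phi(\eta)=\int\phi(v;\eta)\,dP(v)$.

Let $\mathcal L$ be the vector space of affine maps $P\mapsto Pf$ on $\mathcal P$. Let $\mathcal F\subseteq\mathcal L$ consist of those given by integrable functions. Scores lie in $\mathcal F$. Their derivatives are taken after integration, and so lie in $\mathcal L$. This permits scores with kinks or jumps.

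**Condition 1 (Regular orthogonal score).**

- (a) *Open model.* $\mathcal P$ is convex, and every segment in $\mathcal P$ extends slightly beyond both endpoints within $\mathcal P$.
- (b) *Variation independence.* The true nuisance $P\mapsto\eta(P)$ is differentiable along segments and maps $\mathcal P$ onto an open box $H\subseteq\mathbb R^d$, possibly unbounded.
- (c) *No redundancy.* Each map $\eta\mapsto P\phi(\eta)$ is infinitely differentiable on $H$. At every $\eta$, the $d$ partial derivatives of $\phi$ are linearly independent in $\mathcal L$.
- (d) *Orthogonality.* For all $P$, we have $P\phi(\eta(P))=T(P)$ and $P\,\partial\phi(\eta(P))=0$.

We assume Condition 1 throughout. We write $\eta=(\theta,q)$, where $q\in I$ is the anchor. The anchor is scalar except in Theorem 4.

**Definition 1 (Double sharpness).** Let $\theta=(a,b)$ with $a\in\mathbb R^k$, $b\in\mathbb R^l$ and $1\le k\le l$. The score is *doubly sharp* if, for every $P$ and all $a,b$ in their ranges,
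$$P\phi(a(P),b,q(P))=P\phi(a,b(P),q(P))=T(P).$$

The question is what happens when $q\ne q(P)$.

Our running example has $V=(Z,Y)\in\{0,1\}\times\mathbb R$. The *smooth outcome model* consists of the densities $f(z,y)=r_z(y)e^{-y^2/2}$, where $r_0,r_1$ are smooth, bounded, and bounded away from zero. For $\Lambda>1$, the DGK score for the upper bound on $\mathbb E[Y(1)]$ is
$$\phi(z,y;a,b,q)=zy+(1-z)b+\frac{1-a}{a}\,z\left\{q+\Lambda^{\operatorname{sign}(y-q)}(y-q)-b\right\}.\tag{1}$$
Here $a(P)$ is the propensity score and $b(P)$ is a transformed-outcome regression. The anchor $q(P)$ is the $\tau$-quantile of $Y$ given $Z=1$, where $\tau=\Lambda/(\Lambda+1)$. Its estimating function is
$$g_q=z(\mathbb I\{y\le q\}-\tau).$$

**Notations.** Subscripts on $\phi$ denote partial derivatives, and $\partial\phi$ lists all first derivatives. A symbol such as $\phi_{ab}$ stands for all of its components. Angle brackets denote linear span. We put $G(P)=P\,\partial^2\phi(\eta(P))$, with blocks $G_{ab}$, $G_{\theta\theta}$, and so on.

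## 3 Working values and richness

When the anchor is wrong, the other nuisances may have to aim at new values. In (1), for example, $b$ should estimate the mean of the outcome transformed with the *working* quantile. The score itself supplies these values.

Suppose $G_{\theta\theta}(P)$ is invertible. By the implicit function theorem, the equation
$$P\phi_\theta(\theta,q)=0\tag{2}$$
has a unique continuous branch of solutions $\theta_q(P)$ through $\eta(P)$. Let $I(P)$ be the largest open interval around $q(P)$ on which this branch continues inside $H$ with $P\phi_{\theta\theta}$ invertible. We call $\theta_q(P)$ the *working value*, and
$$T_q(P)=P\phi(\theta_q(P),q)$$
the *surrogate*. For the score (1), $I(P)=\mathbb R$.

**Proposition 1.** *Suppose $G_{\theta\theta}(P)$ is invertible for every $P$. Then the sign $\sigma$ of $\det G(P)/\det G_{\theta\theta}(P)$ is $+1$ for all $P$ or $-1$ for all $P$. On $I(P)$, the quantity $\sigma\{T_q(P)-T(P)\}$ vanishes at $q(P)$ and increases strictly as $q$ moves away in either direction.*

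This gives a signed bias when *all* the other nuisances equal their working values. Double validity asks for more. Writing $\theta_q=(a_q,b_q)$, we say the score is *doubly valid* if, in addition, for every $P$, every $q\in I(P)$ and all $a,b$,
$$P\phi(a_q(P),b,q)=P\phi(a,b_q(P),q)=T_q(P).\tag{3}$$
If $\sigma=1$, either model alone then yields an upper bound on $T(P)$. If $\sigma=-1$, it yields a lower bound.

**Definition 2 (Richness).** The score is *$N$-rich* if there is no nonempty open $U\subseteq H$ for which $\{\phi(\eta):\eta\in U\}$ lies in an affine space of dimension at most $N$. It is *rich* if it is $N$-rich for every $N$.

If $N$-richness fails on $U$, then $N$ fixed expectations determine $\eta(P)$ whenever $\eta(P)\in U$. This follows from Lemma 1(2) in the appendix.

In the smooth outcome model, every score with a quantile anchor is rich. Indeed, Lemma 1(3) puts $g_q$ in $\langle\partial\phi(\theta,q)\rangle$, and the functions $g_q$ are linearly independent. The same argument applies to expectiles other than the mean.

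## 4 Theory for estimation

### 4.1 Sharpness and validity

Our main result says that, for rich scores, double validity is decided by counting dimensions.

**Theorem 1 (Sharpness and validity).** *Let $\phi$ be doubly sharp. Then $l=k$ or $l=k+1$.*

*(i) Suppose $l=k$. Then $G_{\theta\theta}(P)$ is invertible for every $P$. If $\phi$ is $k(k+3)$-rich, it is doubly valid, with $\sigma=(-1)^k\operatorname{sign}\det G(P)$.*

*(ii) Suppose $l=k+1$. Fix $P$ and a neighborhood $B$ of $b(P)$. There is $c>0$ such that the following holds for every $(a,q)$ at a sufficiently small distance $\delta>0$ from $(a(P),q(P))$. The bias $P\phi(a,b,q)-T(P)$ is at least $c\delta$ for some $b\in B$, and at most $-c\delta$ for another.*

In case (i), one determinant at one distribution gives the direction of the bias throughout the model. In case (ii), no nearby choice of $a$ compensates for a slightly wrong anchor.

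The idea behind (i) is as follows. Double sharpness forces $\phi_{bb}$ to be a combination of $\phi_a$, $\phi_b$ and $\phi_q$. Identity (3) holds if only $\phi_b$ appears, and likewise with $a$ and $b$ exchanged. If anything else appears, then $\phi_q$ must. Differentiating the resulting relation expresses every derivative of the score through finitely many others, which contradicts richness.

The richness hypothesis cannot be removed.

**Proposition 2.** *There is a doubly sharp score with $k=l=1$ that is 3-rich and has the following property. Fix any $P$ and $\varepsilon>0$, and put $\delta=q-q(P)$. For every $a$, the biases at $b=b(P)+\varepsilon$ and $b=b(P)-\varepsilon$ average to $\delta^2-\delta\varepsilon^2$.*

This average is negative for $0<\delta<\varepsilon^2$ and positive for $\delta<0$. So the score is valid on neither side, and the threshold $k(k+3)=4$ is exact for $k=1$.

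### 4.2 Global validity and the form of the target

In practice one nuisance is usually fitted without reference to the anchor. Say that $a$ is *stand-alone* if there is a smooth map $a\mapsto h(a)\in\mathcal L^k$, with linearly independent components, such that $Ph(a)=0$ exactly when $a(P)=a$. For a propensity score, $h(a)=z-a$.

**Theorem 2 (Global validity).** *Let $\phi$ be doubly sharp and $(k(k+3)+1)$-rich, with $l=k$ and $a$ stand-alone. For every $P$ and every $q\in I$, the quantity $P\phi(a(P),b,q)$ does not depend on $b$. It extends $T_q(P)$ to all of $I$, and $\sigma\{T_q(P)-T(P)\}$ increases strictly from zero as $q$ moves away from $q(P)$. Moreover,*
$$P\phi(a,b,q)=T_q(P)$$
*whenever $a=a(P)$, or $b$ solves $P\phi_a(a',b,q)=0$ for some $a'$.*

This is the guarantee DGK proved for (1): the true propensity score protects the bound whatever the quantile is. In particular,
$$\sigma T(P)=\min_{q\in I}\sigma T_q(P).$$
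For a quantile anchor, the minimization problem can be identified.

**Corollary 1 (CVaR is forced).** *In the smooth outcome model, let $\phi$ be doubly sharp with $l=k$ and $a$ stand-alone. Let the anchor be the $\tau$-quantile of $Y$ given $Z=1$, for some $\tau\in(0,1)$. For each $a$ there are a function $s_a$ and a strictly increasing function $W_a$ such that, whenever $a(P)=a$,*
$$T(P)=Ps_a+\sigma\min_{q}P\Big[Z\Big((1-\tau)W_a(q)+\{W_a(Y)-W_a(q)\}_+-\{W_a(Y)\}_+\Big)\Big].$$

When $W_a(Y)$ is integrable, this is an expectation plus $\sigma(1-\tau)P(Z=1)$ times the CVaR of $W_a(Y)$ given $Z=1$, by Rockafellar and Uryasev (2000). DGK went from CVaR to double sharpness. The corollary goes in the opposite direction.

### 4.3 Multiple robustness and several anchors

Longitudinal and mediation problems have more complicated robustness patterns. Let $\theta\in\mathbb R^m$, and let $\mathcal J$ be a family of subsets of $\{1,\dots,m\}$. Write $\theta'\sim\theta$ if the coordinates where the two vectors differ lie within a single $J\in\mathcal J$.

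Call the score *$\mathcal J$-sharp* if $P\phi(\theta',q(P))=T(P)$ whenever $\theta'\sim\theta(P)$. The analogue of (3) is
$$P\phi(\theta',q)=T_q(P)\quad\text{whenever }\theta'\sim\theta_q(P).\tag{4}$$

**Theorem 3 (Multiple validity).** *Let $\phi$ be $\mathcal J$-sharp and rich, where the sets in $\mathcal J$ cover $\{1,\dots,m\}$. Suppose every $G_{\theta\theta}(P)$ is invertible and every $P\phi(\cdot,q)$ is real-analytic. Then (4) holds for all $P$ and $q\in I(P)$, and $T_q(P)-T(P)$ has the sign given in Proposition 1.*

Next we allow a vector anchor $q=(q_1,\dots,q_r)$.

**Condition 2 (Quantile-type anchors).** There are smooth maps $t\mapsto g^j(t)\in\mathcal F$ such that $Pg^j(t)$ has the sign of $t-q_j(P)$, vanishing only at $t=q_j(P)$. At each $q$, the derivatives $\dot g^1(q_1),\dots,\dot g^r(q_r)$ are linearly independent modulo $\mathcal F$.

For quantiles, $P\dot g^j$ is the value of a density at a point. In the smooth outcome model, no nontrivial combination of such values at distinct points is the expectation of a function.

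**Theorem 4 (Several quantiles).** *Let $\phi$ be $\mathcal J$-sharp, and assume Condition 2. Suppose every $G_{\theta\theta}(P)$ is invertible, and that $\phi_\theta$ and $\phi_{\theta\theta}$ take values in $\mathcal F$. There are signs $\sigma_1,\dots,\sigma_r$, not depending on $P$, with the following property. On any open box around $q(P)$ to which the nondegenerate branch of (2) extends, (4) holds and $\sigma_j\,\partial T_q(P)/\partial q_j$ has the sign of $q_j-q_j(P)$.*

Thus each quantile pushes the surrogate in its own fixed direction. The bias is one-sided exactly when these directions agree.

## 5 Theory for inference

We now restore the covariates. Let $\phi$ be doubly valid, with $\sigma=1$. The other sign follows by negating the score.

Use cross-fitting with a fixed number of folds of asymptotically equal size. Let $\hat\psi$ and $\hat s^2$ be the empirical mean and variance of the fitted scores. Put $\phi^*=\phi(V;\eta(P_X))$. For each fold, measure the errors against the working values:
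$$r_a=\|\hat a(X)-a_{\hat q(X)}(P_X)\|_2,\qquad r_b=\|\hat b(X)-b_{\hat q(X)}(P_X)\|_2 .$$

**Condition 3 (Boundedness).** All functions of $x$ involved are measurable, and $\operatorname{Var}(\phi^*)>0$. There are a compact box $H_0=\Theta_0\times I_0\subset H$ and a constant $C$ such that the following hold almost surely.

- (a) $q(P_X)\in I_0\subset I(P_X)$.
- (b) The fitted nuisances lie in $H_0$, and $\theta_q(P_X)\in\Theta_0$ for all $q\in I_0$.
- (c) For all $\eta,\eta'\in H_0$,
$$P_X[\phi(\eta)^2]\le C,\qquad |P_X\phi_{ab}(\eta)|\le C,\qquad P_X[\{\phi(\eta)-\phi(\eta')\}^2]\le C|\eta-\eta'|^2 .$$

**Theorem 5 (Valid inference).** *Let $\phi$ be doubly valid with $\sigma=1$, and assume Condition 3.*

*(i) If $r_a=o_P(1)$ or $r_b=o_P(1)$ in each fold, then $\hat\psi\ge\psi-o_P(1)$.*

*(ii) If both hold and $r_ar_b=o_P(n^{-1/2})$ in each fold, then for every $\alpha\in(0,1)$,*
$$\liminf_{n\to\infty}\mathbb P\big(\psi\le\hat\psi+z_{1-\alpha}\hat s/\sqrt n\big)\ge1-\alpha,$$
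*where $z_{1-\alpha}$ is the standard normal quantile.*

Together with Theorem 1, this extends the inference result of DGK to every score in case (i) that satisfies these conditions. Unlike their result for continuous outcomes, it does not require $\hat q$ to have a limit, although it does confine the nuisances to a compact set. An anchor estimate that stays away from the truth creates enough bias to absorb its own fluctuations. Ji, Lei and Spector (2023) use the same idea for dual bounds.

## 6 Illustration

All three examples use the smooth outcome model.

**The marginal sensitivity model.** For the score (1), $H=(0,1)\times\mathbb R^2$. We have
$$\phi_b=1-\frac za,\qquad \phi_q=\frac{1-a}{a}(\Lambda-\Lambda^{-1})g_q,$$
and $\phi_a$ has a kink at $y=q$. These three functions are linearly independent. Since $G_{qb}=0$ and $G_{qq}>0$, we get $\sigma=1$. Theorem 2 recovers the double validity of DGK without their minimization formula. In Corollary 1, $W_a(y)=\frac{1-a}{a}(\Lambda-\Lambda^{-1})y$.

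**A point-identified target.** Under unconfoundedness, the average conditional CVaR of $Y(1)$ has the score
$$\phi=q+b+\frac za\left(\frac{\{y-q\}_+}{1-\tau}-b\right),\qquad b(P)=\frac{\mathbb E_P[\{Y-q(P)\}_+\mid Z=1]}{1-\tau}.$$
Again $k=l=1$ and $\sigma=1$. So double validity does not depend on partial identification.

**An unbalanced target.** Add the quantile itself to the previous target. The score gains the term $q-b_2g_q$, with $b_2(P)=1/f(1,q(P))$. It is still doubly sharp, but now $k=1$ and $l=2$. Theorem 1(ii) shows that the one-sided guarantee is lost.

## 7 Discussion

For rich scores with a scalar anchor, Theorem 1 gives a complete criterion: a doubly sharp score is doubly valid exactly when its two interchangeable nuisances have the same dimension. This confirms the prediction of DGK that the property recurs, and locates its source in the structure of the score.

The results have limits. Condition 1 excludes discrete anchors, such as the quantile of a binary outcome, and nuisances that are infinite-dimensional at each covariate value. It also excludes redundant parametrizations, so the MSM bound on the average treatment effect must be handled one arm at a time. The sign $\sigma$ belongs to the target and need not be the side the analyst wants. Without a stand-alone nuisance, we make no claim outside $I(P)$. We do not know the exact richness threshold for $k\ge2$, or the general answer for vector anchors beyond Condition 2.

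## Appendix: Proofs

The *$\eta$-fiber* is the set $\{P:\eta(P)=\eta\}$. We write $\mathcal D_\eta=\langle\partial\phi(\eta)\rangle$. A map into $\mathcal L$ is *smooth* if its value at each $P$ is smooth. For smooth maps on an open set, $[\![f_1,\dots,f_r]\!]$ denotes their linear combinations with smooth coefficient functions.

### A.1 Preparation

We use three elementary facts.

**(F1)** Linear independence of smooth maps $e_1,\dots,e_r$ is an open condition. Where it holds, a smooth map lying pointwise in their span belongs to $[\![e_1,\dots,e_r]\!]$. To see this, evaluate at $r$ laws that give an invertible matrix and apply Cramer's rule. The same argument shows that finite-dimensional subspaces of $\mathcal L$ are closed under pointwise limits.

**(F2)** Suppose every first derivative of $f_1,\dots,f_r$ belongs to $[\![f_1,\dots,f_r]\!]$ on a connected open set. Then $\langle f_1,\dots,f_r\rangle$ is constant there. Indeed, along a path the vector $f$ solves a linear system $f'=Mf$, so $f(t)=\Psi(t)f(0)$ for an invertible matrix $\Psi(t)$.

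**(F3)** An invertible symmetric bilinear form on $\mathbb R^d$ cannot vanish on a subspace of dimension greater than $d/2$.

**Lemma 1.** *Under Condition 1:*

1. *$G(P)$ is invertible for every $P$.*
2. *$\eta(P)=\eta$ if and only if $P\,\partial\phi(\eta)=0$.*
3. *An element of $\mathcal L$ vanishes on the $\eta$-fiber if and only if it lies in $\mathcal D_\eta$.*
4. *Suppose $f=\xi\cdot\partial\phi(\eta)$ vanishes on every fiber obtained from $\eta$ by changing coordinate $j$. Then $(G(P)\xi)_j=0$ for $P$ in the $\eta$-fiber.*

*Proof.* By Condition 1(a), the directions $\dot P=c(P'-P)$ with $c\ge0$ and $P'\in\mathcal P$ form a vector space.

(1) Differentiating $P\,\partial\phi(\eta(P))=0$ along $\dot P$ gives $\dot P\,\partial\phi=-G(P)\dot\eta$. Suppose $\xi\cdot\partial\phi$ were annihilated by all directions. It would then be constant, and hence zero because it vanishes at $P$. Condition 1(c) gives $\xi=0$. So $\dot P\,\partial\phi$ ranges over $\mathbb R^d$, and $G(P)$ is onto.

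(2) One implication is orthogonality. For the other, let $P\,\partial\phi(\eta)=0$. Take $P'$ in the $\eta$-fiber and put $P_t=(1-t)P'+tP$. Both $\eta$ and $\eta(P_t)$ solve $P_t\,\partial\phi(\cdot)=0$.

The set of $t\in[0,1]$ with $\eta(P_t)=\eta$ is closed and contains $0$. It is open, by (1) and the uniqueness statement of the implicit function theorem. Hence it contains $1$.

(3) Elements of $\mathcal D_\eta$ vanish on the fiber by orthogonality. Conversely, let $f$ vanish on the fiber, and fix $P$ in it. If $\dot P\,\partial\phi(\eta)=0$, then $P+t\dot P$ is in the fiber for small $t$ by (2), so $\dot Pf=0$. By linear algebra, $f$ differs from an element of $\mathcal D_\eta$ by a constant. Evaluating at $P$ shows that the constant is zero.

(4) By (3) and (F1), $f=\xi(\eta')\cdot\partial\phi(\eta')$ with smooth coefficients along the $j$th coordinate line. Differentiate at $\eta$ and apply $P$. ∎

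For a doubly sharp score, let $\mathcal A(a,q)$ consist of the elements of $\mathcal L$ that vanish at every $P$ with $a(P)=a$ and $q(P)=q$.

**Lemma 2.** *Let $\phi$ be doubly sharp.*

1. *$\mathcal A(a,q)\subseteq\mathcal D_{(a,b,q)}$ for every $b$, and $\dim\mathcal A(a,q)\le k+1$. This space contains all differences $\phi(a,b,q)-\phi(a,b',q)$ and all derivatives of $\phi$ taken in $b$ alone.*
2. *Derivatives taken in $a$ alone, or in $b$ alone, belong to $[\![\partial\phi]\!]$. Hence $G_{aa}=0$ and $G_{bb}=0$. Also $l\le k+1$.*
3. *If $l=k$, then $G_{ab}$ is invertible. If also $\alpha\cdot\phi_a+\beta\cdot\phi_b+\gamma\phi_q$ lies in $\mathcal A(a,q)$ but not in $\langle\phi_b\rangle$, then $\gamma\neq0$.*

*Proof.* (1) The inclusion is Lemma 1(3). By Lemma 1(4), the coefficient vector $\xi\in\mathbb R^{k+l+1}$ of an element of $\mathcal A(a,q)$ satisfies $(G\xi)_b=0$. These are $l$ independent equations, which gives the dimension bound. The last claim follows from Definition 1.

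(2) Use (1), its analogue with $a$ and $b$ exchanged, and (F1). The $l$ components of $\phi_b$ are independent elements of $\mathcal A(a,q)$, so $l\le k+1$.

(3) Suppose $G_{ba}\alpha=0$ for some $\alpha\ne0$. Then $G$ vanishes on the span of $\alpha$ and the $b$-directions, which has dimension $k+1$. This contradicts (F3), since $d=2k+1$.

For the second claim, $(G\xi)_b=0$ reads $G_{ba}\alpha+\gamma G_{bq}=0$. So $\gamma=0$ forces $\alpha=0$. ∎

**Lemma 3 (Closure).** *Let $\phi$ be doubly sharp. Suppose that on an open box $U\subseteq H$,*
$$\phi_{bq}\in[\![\partial\phi,\phi_{ab}]\!],\qquad \phi_{qq}\in[\![\partial\phi,\phi_{ab},\phi_{aq}]\!].\tag{5}$$
*Then $\mathcal M=\langle\partial\phi,\phi_{ab},\phi_{aq}\rangle$ is constant on $U$, and the scores over $U$ lie in a translate of $\mathcal M$. If $l=k$, then $\dim\mathcal M\le k(k+3)+1$.*

*Proof.* Put $\mathbf M=[\![\partial\phi,\phi_{ab},\phi_{aq}]\!]$. By (5) and Lemma 2(2), all second derivatives lie in $\mathbf M$.

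A third derivative with two $a$-indices or two $b$-indices is a derivative of an element of $[\![\partial\phi]\!]$. So it also lies in $\mathbf M$. The remaining derivatives of the generators are $\phi_{abq}$ and $\phi_{aqq}$. Differentiating (5) in $a$ puts them in $\mathbf M+[\![\phi_{aab},\phi_{aaq}]\!]=\mathbf M$.

By (F2), $\mathcal M$ is constant. Integrating $\partial\phi\in\mathcal M$ gives the claim about the scores. When $l=k$, there are $(2k+1)+k^2+k$ generators. ∎

### A.2 Proof of Proposition 1

The branch $\theta_q$ is smooth, and (2) gives $dT_q(P)/dq=P\phi_q(\theta_q,q)$. If this vanishes, then $P\,\partial\phi(\theta_q,q)=0$, so $q=q(P)$ by Lemma 1(2).

At $q(P)$, the first derivative vanishes and the second derivative is
$$G_{qq}-G_{q\theta}G_{\theta\theta}^{-1}G_{\theta q}=\det G/\det G_{\theta\theta}.$$
This is nonzero and continuous along segments of $\mathcal P$, so its sign is constant. The monotonicity follows, because $q(P)$ is the only stationary point. ∎

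### A.3 Proof of Theorem 1

Lemma 2(2) gives $l\le k+1$.

**Part (i).** By Lemma 2, $\det G_{\theta\theta}=(-1)^k(\det G_{ab})^2\ne0$. So Proposition 1 applies, with the stated sign. It remains to prove (3). We first show that everywhere on $H$,
$$\phi_{bb}\in\langle\phi_b\rangle,\qquad\phi_{aa}\in\langle\phi_a\rangle.\tag{6}$$
By symmetry, it suffices to prove the first inclusion.

Suppose some $\nu=\phi_{b_ib_j}$ is not in $\langle\phi_b\rangle$ at $\eta^0=(a^0,b^0,q^0)$. The same then holds on an open box $U$ around $\eta^0$. On $U$, Lemma 2 gives $\mathcal A(a,q)=\langle\phi_b,\nu\rangle$ and
$$\nu=\xi\cdot\partial\phi,\qquad \xi=(\alpha,\beta,\gamma),$$
where $\xi$ is smooth and $\gamma$ never vanishes.

*Step 1: the derivatives close up.* Write $\equiv$ for equality modulo $[\![\partial\phi]\!]$. All derivatives of $\nu$ in $b$ are $\equiv0$. One differentiation gives
$$\alpha\cdot\phi_{ab_s}+\gamma\phi_{qb_s}\equiv0\qquad(s=1,\dots,k),$$
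which is the first half of (5).

Next apply $\partial_{b_i}\partial_{b_j}$ to $\nu=\xi\cdot\partial\phi$. Since $\partial\phi_{b_ib_j}=\partial\nu$, we obtain
$$0\equiv\xi_{b_i}\cdot\partial\phi_{b_j}+\xi_{b_j}\cdot\partial\phi_{b_i}+\xi\cdot\partial\nu .$$
The first two terms lie in $[\![\partial\phi,\phi_{ab}]\!]$. The third satisfies $\xi\cdot\partial\nu\equiv\sum_{u,v}\xi_u\xi_v\phi_{uv}$, in which $\phi_{qq}$ has coefficient $\gamma^2\ne0$. This proves the second half of (5).

By Lemma 3, the scores over $U$ lie in a translate of $\mathcal M$.

*Step 2: a sharper dimension bound.* Let $e_0,e_1,\dots,e_{k+1}$ denote $\phi,\phi_{b_1},\dots,\phi_{b_k},\nu$ evaluated at $b=b^0$, as functions of $(a,q)$. By Lemma 2(1) and (F1), on $U$ we have
$$\phi(a,b,q)=\sum_{s=0}^{k+1}\lambda_s(a,b,q)\,e_s(a,q),\qquad\lambda_0=1,$$
with smooth coefficients.

Let $\nabla=(\nabla_1,\dots,\nabla_{k+1})$ denote differentiation in $(a,q)$, and put $\zeta=(\alpha,\gamma)$. From now on, evaluate at $(a,q)=(a^0,q^0)$. Write $\mathcal A=\mathcal A(a^0,q^0)$ and define
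$$\mathcal E=\mathcal A+\langle\nabla_re_s:\ 1\le r\le k+1,\ 0\le s\le k+1\rangle .$$
At $\eta^0$, this space contains $\partial\phi$, $\phi_{ab}$ and $\partial_a\nu$. Since $\partial_a\nu\equiv\beta\cdot\phi_{ab}+\gamma\phi_{aq}$, it also contains $\phi_{aq}$. Thus $\mathcal M\subseteq\mathcal E$.

We have $\zeta\cdot\nabla\phi=\nu-\beta\cdot\phi_b\in\mathcal A$. So every $b$ in the $b$-factor of $U$ gives a relation
$$\sum_{r,s}\zeta_r(b)\lambda_s(b)\,\nabla_re_s\in\mathcal A.\tag{7}$$
The number $R$ of independent relations in (7) equals the dimension of the span of the functions $b\mapsto\zeta_r(b)\lambda_s(b)$.

The functions $\lambda_0,\dots,\lambda_{k+1}$ are linearly independent. To see this, compare their values, their first derivatives and their $b_ib_j$-derivatives at $b^0$. Let $\mathcal W$ be their span. Since $\gamma$ never vanishes, $R\ge\dim(\gamma\mathcal W)=k+2$.

Suppose $R=k+2$. Then multiplication by $\zeta_r/\gamma$ maps $\mathcal W$ into itself. Apply the Cayley–Hamilton theorem to this operator and the function $1\in\mathcal W$. It shows that $\zeta_r/\gamma$ takes finitely many values, and hence is constant by continuity.

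Now (7) and the independence of the $\lambda_s$ give $\zeta(b^0)\cdot\nabla e_s\in\mathcal A$ for each $s$. Take $s=k+1$ and apply a law $P$ from the $\eta^0$-fiber. Since $P\,\partial\nu=G\xi$ and $(G\xi)_b=0$, this yields $\xi^\top G\xi=0$. So $G$ vanishes on the span of $\xi$ and the $b$-directions. That span has dimension $k+1$, contradicting (F3).

Hence $R\ge k+3$, and
$$\dim\mathcal M\le\dim\mathcal E\le(k+1)+(k+1)(k+2)-(k+3)=k(k+3).$$
This contradicts richness and proves (6).

*Step 3: double validity.* By (6), (F1) and (F2), the space $\langle\phi_b(a,b,q)\rangle$ does not depend on $b$. Since $P\phi_b(a_q,b_q,q)=0$, we get $P\phi_b(a_q,b,q)=0$ for every $b$. Therefore $P\phi(a_q,b,q)=T_q(P)$. The other half of (3) is symmetric.

**Part (ii).** Write $\Delta=(a-a(P),\,q-q(P))$ and $F(b)=P\nabla\phi(a(P),b,q(P))\in\mathbb R^{k+1}$. By double sharpness and Taylor's theorem,
$$P\phi(a,b,q)-T(P)=\Delta\cdot F(b)+O(|\Delta|^2),$$
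uniformly over a compact neighborhood of $b(P)$ inside $B$.

Orthogonality gives $F(b(P))=0$. The Jacobian of $F$ there is the square block $G_{(a,q),b}$. It is invertible because $G$ is invertible and $G_{bb}=0$. So the image of the neighborhood under $F$ contains a closed ball of some radius $2c>0$ around zero. Choose $b$ with $F(b)=\pm2c\Delta/|\Delta|$. ∎

### A.4 Proof of Proposition 2

Let $\mathcal P$ consist of the laws on $\mathbb R^3$ whose density ratio to the standard normal is bounded above and away from zero. Their mean vectors $p$ fill $\mathbb R^3$. Set
$$a(P)=p_1+p_2p_3,\qquad b(P)=p_2,\qquad q(P)=p_3,\qquad T(P)=a(P)b(P)-q(P)^2,$$
and
$$\phi=bv_1+(a+qb)v_2+(b^2-2q)v_3-ab-qb^2+q^2 .$$
Using stars for true values, direct calculation gives
$$P\phi(a,b,q)-T(P)=-(a-a^*)(b-b^*)-(q-q^*)\,b\,(b-b^*)+(q-q^*)^2 .$$
This shows orthogonality, double sharpness and the stated average.

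The coefficients of $(v_1,v_2,v_3)$ in $\phi_a,\phi_b,\phi_q$ are $(0,1,0)$, $(1,q,2b)$ and $(0,b,-2)$. These vectors are independent, so Condition 1 holds.

If the scores over an open set lay in a three-dimensional affine space, then their second derivatives would lie in $\mathcal D_\eta$. This would give $G=0$, contrary to Lemma 1. So the score is 3-rich. ∎

### A.5 Proof of Theorem 2

We claim that $\langle\phi_b(a,b,q)\rangle=\langle h(a)\rangle$ everywhere. Otherwise, some component $\nu$ of $h$ lies outside $\langle\phi_b\rangle$ on an open box. Since $\nu\in\mathcal A(a,q)$, we can write $\nu=\alpha\cdot\phi_a+\beta\cdot\phi_b+\gamma\phi_q$ there, with $\gamma\ne0$ by Lemma 2(3).

The function $\nu$ depends on neither $b$ nor $q$. Differentiating in these variables gives
$$\alpha\cdot\phi_{ab}+\gamma\phi_{qb}\equiv0,\qquad\alpha\cdot\phi_{aq}+\beta\cdot\phi_{bq}+\gamma\phi_{qq}\equiv0 .$$
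So (5) holds, and Lemma 3 contradicts richness. This proves the claim.

It follows that $P\phi(a(P),b,q)$ does not depend on $b$, that $G_{qb}=0$, and that $a_q(P)=a(P)$ on $I(P)$. This justifies the extension of $T_q$. Since $G_{qb}=0$, the Schur complement in A.2 equals $G_{qq}$. Hence $G_{qq}$ has sign $\sigma$.

We next show that $q(P)$ is the only stationary point of $q\mapsto T_q(P)$. Let $a=a(P)$, and suppose $P\phi_q(a,b,q)=0$. Join a law in the $(a,b,q)$-fiber to $P$ by a segment $P_t$. Then $P_th(a)=0$, so $a(P_t)=a$ throughout.

The function $q'\mapsto P_t\phi_q(a,b,q')$ does not depend on $b$. It vanishes at $q$. It also vanishes at $q(P_t)$, where its derivative is $G_{qq}(P_t)\ne0$. The connectedness argument of Lemma 1(2) now gives $q(P)=q$. Strict monotonicity follows.

Finally, suppose $P\phi_a(a',b,q)=0$ for some $a'$. By (6) and (F2), the same holds for every $a'$. Thus $P\phi(a,b,q)=P\phi(a(P),b,q)=T_q(P)$. ∎

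### A.6 Proof of Corollary 1

The score is rich, as noted in Section 3, so Theorem 2 applies. Fix $a$ and any $b^0$.

For each $q$, some $P$ has $a(P)=a$ and $q(P)\ne q$. For that law, $Ph(a)=0$ and $Pg_q\ne0$. So $h(a)$ and $g_q$ form a basis of $\mathcal A(a,q)$.

By Theorem 2 and orthogonality, $\phi_q(a,b^0,q)\in\mathcal A(a,q)$. Hence there is a smooth function $w$ such that
$$dT_q(P)/dq=w(q)\,Pg_q\qquad\text{whenever }a(P)=a.$$
Both $\sigma\,dT_q(P)/dq$ and $Pg_q$ have the sign of $q-q(P)$. Therefore $\sigma w>0$.

Put $W_a(y)=\int_0^y|w(t)|\,dt$ and $s_a=\phi(a,b^0,0)$. Then
$$\int_0^q|w(t)|\,(\mathbb I\{y\le t\}-\tau)\,dt=(1-\tau)W_a(q)+\{W_a(y)-W_a(q)\}_+-\{W_a(y)\}_+ .$$
Integrate $dT_q/dq$ from $0$ to $q$, and use $\sigma T=\min_q\sigma T_q$. ∎

### A.7 Proof of Theorem 3

Let $\mathcal S_q$ be the span of $\{\phi(\theta,q)\}$ as $\theta$ varies. By analyticity, it is already spanned by the scores with $\theta$ in any nonempty open set.

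*Step 1: $\dim\mathcal S_q\le(m+2)^m$.* Each coordinate belongs to some $J\in\mathcal J$. So, by Lemma 1(3), the scores along a coordinate line lie in a translate of $\mathcal D_\eta$. They span at most $N=m+2$ dimensions.

We show by induction on $j$ that an analytic map $F$ on a $j$-dimensional box spans at most $N^j$ dimensions if it spans at most $N$ along every coordinate line. Write its argument as $(t,y)$, with $t$ scalar.

Let $r\le N$ be the largest number for which $F(t_1,y),\dots,F(t_r,y)$ are independent for some $t_1,\dots,t_r$ and $y$. Independence persists for $y$ in an open set. For those $y$, maximality puts every $F(t,y)$ in the span of the maps $F(t_1,\cdot),\dots,F(t_r,\cdot)$. That span has dimension at most $N\cdot N^{j-1}$. Analyticity extends the inclusion to all $y$.

*Step 2: the anchor derivative does not appear.* Fix $J\in\mathcal J$. Given $\theta$ and $\theta'_J$, let $\theta'=(\theta'_J,\theta_{-J})$. By sharpness and Lemma 1(3),
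$$\phi(\theta',q)-\phi(\theta,q)=\lambda\cdot\phi_\theta(\theta,q)+\gamma\,\phi_q(\theta,q),\tag{8}$$
with coefficients that are continuous in $(\theta,\theta'_J,q)$.

Suppose $\gamma\ne0$ somewhere. Then $\phi_q(\theta,q)\in\mathcal S_q$ for all $(\theta,q)$ in some open box $U\times I'$. Choose $q^0\in I'$ that maximizes $\dim\mathcal S_q$, and choose a basis $\phi(\theta^i,q^0)$ with all $\theta^i\in U$.

For $q$ near $q^0$, the scores $\phi(\theta^i,q)$ remain a basis of $\mathcal S_q$, and their $q$-derivatives lie in $\mathcal S_q$. By (F1) and (F2), $\mathcal S_q$ is constant near $q^0$. This contradicts richness.

So $\gamma=0$ everywhere. Taking $\theta=\theta_q(P)$ in (8) and applying $P$ gives (4). The sign follows from Proposition 1. ∎

### A.8 Proof of Theorem 4

Write $g=(g^1(q_1),\dots,g^r(q_r))$. Its components lie in $\mathcal D_\eta$ by Lemma 1(3).

We first show that $(\phi_\theta,g)$ is a basis of $\mathcal D_\eta$. Suppose $c\cdot g=\lambda\cdot\phi_\theta$. The left side vanishes on all fibers with anchor $q$, so Lemma 1(4) gives $G_{\theta\theta}\lambda=0$. Hence $\lambda=0$. Now evaluate $c\cdot g=0$ at a law whose anchor differs from $q$ only in coordinate $j$. This gives $c_j=0$.

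We may therefore write, with smooth coefficients,
$$\phi_{q_j}=\lambda_j\cdot\phi_\theta+\sum_iw_{ji}\,g^i.\tag{9}$$
In particular $\phi_q\in\mathcal F$. Differentiating (9) in $\theta$ gives $\phi_{\theta q}\in\mathcal F$.

Differentiating (9) in $q_i$ shows that $\phi_{q_jq_i}=w_{ji}\,\dot g^i$ modulo $\mathcal F$. By symmetry of second derivatives and Condition 2, $w_{ji}=0$ for $i\neq j$.

By Condition 1(c), $w_{jj}$ never vanishes. It therefore has a constant sign $\sigma_j$ on $H$. Applying $P$ to (9) at the working value gives
$$\partial T_q(P)/\partial q_j=w_{jj}\,Pg^j(q_j),$$
which proves the claim about signs.

Finally, let $\theta'\sim\theta$. For every $q$, Lemma 1(3) gives
$$\phi(\theta',q)-\phi(\theta,q)=\lambda\cdot\phi_\theta(\theta,q)+c\cdot g,$$
with coefficients that are smooth in $q$. Differentiate in $q_j$. Every resulting term lies in $\mathcal F$, except possibly $c_j\dot g^j$. So $c_j=0$. Taking $\theta=\theta_q(P)$ and applying $P$ gives (4). ∎

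### A.9 Proof of Theorem 5

For a measurable function $\tilde q$ with values in $I_0$, define
$$\Delta(\tilde q)=\mathbb E\big[T_{\tilde q(X)}(P_X)-T(P_X)\big]\ge0,\qquad \phi_{[\tilde q]}=\phi\big(V;\theta_{\tilde q(X)}(P_X),\tilde q(X)\big).$$
Let $\omega(\delta)=\sup\{\|\phi_{[\tilde q]}-\phi^*\|_2:\Delta(\tilde q)\le\delta\}$. This function is bounded and nondecreasing.

We claim that $\omega(\delta)\to0$ as $\delta\to0$. If $\Delta(\tilde q_m)\to0$, then the integrand tends to zero almost surely along a subsequence. The strict monotonicity in Proposition 1 then gives $\tilde q_m(X)\to q(P_X)$ almost surely. Continuity of the working values, bounded convergence and Condition 3(c) give $\|\phi_{[\tilde q_m]}-\phi^*\|_2\to0$ along that subsequence. Every subsequence has such a further subsequence, which proves the claim.

By (3), the quantity $P\phi(a,b,q)-T_q(P)$ is a mixed second difference in $a$ and $b$. On $H_0$ it is therefore at most $C|a-a_q||b-b_q|$ in absolute value, for $P=P_X$.

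Consider fold $j$, with size $n_j$, fitted score $\hat\phi_j$ and $\Delta_j=\Delta(\hat q)$. Conditionally on its training data,
$$\mathbb E[\hat\phi_j-\phi^*]=\Delta_j+O(r_ar_b),\qquad d_j:=\|\hat\phi_j-\phi^*\|_2\le\omega(\Delta_j)+O(r_a+r_b).$$
Since $r_a$, $r_b$ and $d_j$ are bounded, Chebyshev's inequality proves (i).

For (ii), let $\bar\psi$ and $\bar s$ be the empirical mean and standard deviation of $\phi^*$. Conditional Chebyshev and Markov inequalities give
$$\hat\psi-\bar\psi=\sum_j\frac{n_j}{n}\Delta_j+O_P(n^{-1/2})\sum_jd_j+o_P(n^{-1/2}),\qquad|\hat s-\bar s|\le O_P(1)\sum_jd_j .$$
Write $z=z_{1-\alpha}$. For some nonnegative $M_n=O_P(1)$, it follows that
$$\sqrt n\left\{\Big(\hat\psi+\frac{z\hat s}{\sqrt n}\Big)-\Big(\bar\psi+\frac{z\bar s}{\sqrt n}\Big)\right\}\ge\sum_j\Big\{\frac{n_j}{\sqrt n}\Delta_j-M_n\,\omega(\Delta_j)\Big\}-o_P(1).$$

On the event $\Delta_j\le n^{-1/4}$, the $j$th term is at least $-M_n\omega(n^{-1/4})=o_P(1)$. On the complementary event, its first part is at least a constant multiple of $n^{1/4}$, while its second part is $O_P(1)$. So the sum is at least $-o_P(1)$.

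Thus the Wald bound is at least the oracle Wald bound minus $o_P(n^{-1/2})$. The central limit theorem for $\bar\psi$ and Slutsky's theorem complete the proof. ∎
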